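# A Short Proof of the Sample Complexity of Online Strategic Decision Making

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal who learns from strategic agents sees confounded data, and may have to act on a population other than the one that produced the data. Hu et al. (2025) showed that optimistic planning with minimax estimation still finds an $\epsilon$-optimal policy in $\tilde O(1/\epsilon^2)$ episodes. We give a short proof of their theorem. A single exponential supermartingale, read with two opposite signs, yields both the validity and the accuracy of the confidence sets. A telescoping sum and a one-paragraph counting argument finish the proof. The only results we quote are Hoeffding's lemma and Ville's inequality.

## 1. Introduction

Private information complicates reinforcement learning (RL) in economic settings. An agent's hidden type affects both the feedback she sends and the noise in the principal's reward, so regression on the feedback is biased. Moreover, the agents available for experiments may differ from those the policy is meant for.

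Hu et al. (2025) treat both difficulties with the algorithm OPME-G, which uses the state and action as instruments. Their main result, Theorem 5.4, bounds its sample complexity. The proof has six lemmas. Two apply Freedman's inequality, separately, to the linear and quadratic parts of the empirical risk. Two more recombine these parts through quadratic inequalities, and the last two change measure and decompose the regret. The final summation is imported from Jin et al. (2021). This suggests a question:

> *Can the empirical risk be analyzed in one piece, with the rest of the proof done by hand?*

It can. The quadratic part of the risk cancels the fluctuations of the linear part, and enough of it is left over to control the population error. We make two contributions.

- We replace the four concentration and confidence-set lemmas by one inequality, (C.1). We also prove the summation lemma in one paragraph. This recovers the regret bound of Hu et al. for their algorithm and their confidence levels, with explicit constants.
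- We obtain the dependence on the horizon $H$ that their theorem states. Their own derivation gives a bound that can be $H$ times larger. Choosing the confidence levels step by step removes this factor, and an example shows that with the original levels it is unavoidable.

### 1.1. Related Work

**RL with confounded data.** The model, algorithm and theorem are due to Hu et al. (2025), as is the overall route of optimism, change of measure and summation. We know of no other proof of the theorem. Their estimator builds on Dikkala et al. (2020) and Yu et al. (2022). Liao et al. (2026) study transportability under confounding in a different, offline setting.

**Exponential inequalities for the square loss.** Letting a negative quadratic term absorb linear fluctuations is the idea behind offset processes (Rakhlin & Sridharan, 2014; Liang et al., 2015). Kanade et al. (2022) use empirical and population offsets together. Exponential-moment arguments for squared losses in sequential decision making appear in Russo & Van Roy (2013) and Dann et al. (2021). Lemma C.1 applies this technique to the instrumental-variable risk, where one inequality serves both purposes of a confidence set.

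**Efficient exploration in RL.** The Eluder dimension and its counting argument come from Russo & Van Roy (2013), and the distributional version from Jin et al. (2021). We use the first-fit form of the argument, as in Dann et al. (2021, Appendix B.3). Including the current episode in the error budget removes the usual additive range term. The telescoping identity (C.2) is the standard value decomposition (Jiang et al., 2017).

## 2. Preliminaries

We work with episodic Markov decision processes (MDPs) with horizon $H$ and a fixed initial state $s_1$. Policies are Markov, and value functions vanish at step $H+1$. For a transition kernel $P$ and a function $g$ of the state, $Pg$ denotes the mean of $g$ at the next state. Throughout, $0<\delta\le 1/2$.

## 3. The Online Strategic Interaction Model

Step $h$ of an episode runs as follows.

- The principal observes $s_h$ and plays $a_h$.
- A fresh agent draws a private type $t_h$ from the unknown source distribution $\rho^{\mathrm s}_h$. Her best response generates feedback $e_h\sim q_h(\cdot\mid s_h,a_h,t_h)$.
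- The principal observes $e_h$, a reward $r_h$ and the next state $s_{h+1}$. The noise in $r_h$ and $s_{h+1}$ may depend on $t_h$.

We use two properties of the model. First, given $(s_h,a_h)$, the outcome $(e_h,r_h,s_{h+1})$ is independent of the past. Second, the unknown reward function $R^*_h$ and kernel $P^*_h$ satisfy, for bounded $g$,

$$
\mathbb E[R^*_h(s_h,a_h,e_h)-r_h\mid s_h,a_h]=0,\qquad
\mathbb E[P^*_hg(s_h,a_h,e_h)-g(s_{h+1})\mid s_h,a_h]=0. \tag{3.1}
$$

### 3.1. Planning for the Target Population

The target type distribution $\rho^{\mathrm t}_h$ and the kernel $q_h$ are known. Averaging $R_h(s,a,e)$ and $P_h(\cdot\mid s,a,e)$ over $t\sim\rho^{\mathrm t}_h$ and $e\sim q_h(\cdot\mid s,a,t)$ gives an ordinary MDP, the aggregated model $\bar{\mathcal M}(R,P)$.

Let $J(\pi)$ be the value of $\pi$ in $\bar{\mathcal M}(R^*,P^*)$, and let $J^*$ be the optimal value. A policy is $\epsilon$-optimal if its value is at least $J^*-\epsilon$. The regret of $\pi^1,\dots,\pi^K$ is $\mathrm{Reg}(K)=\sum_{k=1}^K(J^*-J(\pi^k))$.

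### 3.2. Notation Guide

The laws of $(s_h,a_h,e_h)$ under $\pi$ in the source and target populations are $d^{\mathrm s,\pi}_h$ and $d^{\mathrm t,\pi}_h$. Episode $j$ uses the policy $\pi^j$. When $h$ is fixed, we write

$$\|f\|_j^2=\mathbb E_{d_h^{\mathrm s,\pi^j}}[f(s_h,a_h)^2].$$

A superscript $j$, as in $f^j$ or $Z^j$, evaluates a function on the data from step $h$ of episode $j$.

## 4. Algorithm and Methodology

OPME-G is given finite classes of rewards $\mathcal R_h$, kernels $\mathcal P_h$, functions of $(s,a)$ denoted $\mathcal F_h$, and functions of $s$ denoted $\mathcal G_h$, with $\mathcal G_{H+1}=\{0\}$. Write $\mathcal R=\prod_h\mathcal R_h$, and similarly for the other classes. Put $N=|\mathcal R\times\mathcal P\times\mathcal G\times\mathcal F|$.

**Residuals.** We treat rewards ($i=1$) and transitions ($i=2$) together. Each candidate at step $h$ has observable residuals $Z$, and each residual has an error function $\nu_Z$.

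| $i$ | Candidate | Residuals $Z$ | Error $\nu_Z$ |
|---|---|---|---|
| 1 | $R\in\mathcal R_h$ | $R(s_h,a_h,e_h)-r_h$ | $R-R_h^*$ |
| 2 | $P\in\mathcal P_h$ | $Pg(s_h,a_h,e_h)-g(s_{h+1})$, for $g\in\mathcal G_{h+1}$ | $Pg-P^*_hg$ |

There are $n_{h,1}=|\mathcal R_h|$ residuals of the first kind and $n_{h,2}=|\mathcal P_h||\mathcal G_{h+1}|$ of the second. By (3.1), a residual and its error have the same projection under the source population:

$$m_Z(s,a):=\mathbb E[\nu_Z\mid s_h=s,a_h=a]=\mathbb E[Z\mid s_h=s,a_h=a].$$

In particular, $m_Z=0$ for the residuals of $R_h^*$ and $P_h^*$.

**Minimax estimation and optimistic planning.** Define the score

$$S_k(f,Z)=\sum_{j=1}^k\Big(f^jZ^j-\tfrac12(f^j)^2\Big).$$

The empirical risk of a candidate is the maximum of $S_k(f,Z)$ over its residuals $Z$ and over $f\in\mathcal F_h$. The confidence levels $\beta_{h,i}$ are inputs to the algorithm.

> **Algorithm 1: OPME-G (Hu et al., 2025).** Let $\pi^1$ be uniform. For $k=1,\dots,K$:
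>
> 1. Run $\pi^k$ for one episode on the source population.
> 2. For each $(h,i)$, *keep* the candidates whose empirical risk is at most $\beta_{h,i}$.
> 3. Among the aggregated models built from kept candidates, choose $\bar{\mathcal M}(R^{k+1},P^{k+1})$ with the largest optimal value. Let $\pi^{k+1}$ be its optimal policy.
>
> Output the uniform mixture of $\pi^1,\dots,\pi^K$.

Ties are broken by a fixed rule, and the uniform policy is used if no model remains. As in Hu et al., the value of the output is averaged over the mixture, so its suboptimality is $\mathrm{Reg}(K)/K$.

**Confidence levels.** Our analysis applies whenever

$$\beta_{h,i}\ \ge\ 8B^2\log\big(4H|\mathcal F_h|\,n_{h,i}/\delta\big), \tag{4.1}$$

where $B$ is the range bound of Assumption 5.1. The appendix of Hu et al. takes

$$\beta_{h,1}=28B^2\log(KH|\mathcal F||\mathcal R|/\delta),\qquad \beta_{h,2}=28B^2\log(KH|\mathcal F||\mathcal G||\mathcal P|/\delta). \tag{4.2}$$

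These levels satisfy (4.1), because $4y\le y^3$ for $y\ge2$.

**The reflection identity.** Since $-m(Z-m)-m^2/2=-(mZ-m^2/2)$, we have

$$S_k(-m,\,Z-m)=-S_k(m,\,Z). \tag{4.3}$$

This is the antisymmetry of a Gaussian log-likelihood ratio, although no Gaussian assumption is involved. An upper bound on the scores of *centered* residuals therefore does two jobs. Read directly, it shows that the truth has small risk. Read through (4.3), it shows that a candidate with a large projection has large risk.

## 5. Theoretical Results and Analysis

### 5.1. Necessary Assumptions

**Assumption 5.1 (Realizability).** For every $h$:

- $R_h^*\in\mathcal R_h$ and $P_h^*\in\mathcal P_h$.
- The functions in $\mathcal F_h$ take values in $[-B,B]$ and include $m_Z$ for every residual $Z$ at step $h$.
- The functions in $\mathcal G_h$ take values in $[-B,B]$ and include the step-$h$ optimal value function of $\bar{\mathcal M}(R,P)$ for every $R\in\mathcal R$ and $P\in\mathcal P$.

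**Definition 5.2 (Ill-posedness and knowledge transfer).** Let $\tau_h$ and $C^{\mathrm f}_h$ be the least constants such that, for every policy $\pi$ and every residual $Z$ at step $h$,

$$\mathbb E_{d_h^{\mathrm s,\pi}}[\nu_Z^2]\le\tau_h\,\mathbb E_{d_h^{\mathrm s,\pi}}[m_Z^2],\qquad \mathbb E_{d_h^{\mathrm t,\pi}}[\nu_Z^2]\le C_h^{\mathrm f}\,\mathbb E_{d_h^{\mathrm s,\pi}}[\nu_Z^2].$$

We write $d_{\mathrm V,h}$ for the distributional Eluder dimension of the model class (Appendix A).

**Conventions.** We make explicit two conventions that Hu et al. leave implicit.

First, $B$ also bounds the rewards: $|R_h^*|\le B$, and $|R(s_h,a_h,e_h)-r_h|\le2B$ almost surely for $R\in\mathcal R_h$. Every residual then lies in $[-2B,2B]$. Their Lemma H.2 relies on such a bound on residuals. We use the bound on $R_h^*$ only for the first episode.

Second, $B$, $d_{\mathrm V,h}$, $\tau_h$ and $C_h^{\mathrm f}$ are read as at least $1$. This serves only to absorb additive terms, which their proof also drops.

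### 5.2. Sample Complexity Results

**Theorem 5.3.** *Let Assumption 5.1 hold and let $0<\epsilon\le B$. With probability at least $1-\delta$, OPME-G outputs an $\epsilon$-optimal policy within the following numbers of episodes.*

*(a) With equality in (4.1),*

$$\tilde O\Big(\sum_{h=1}^H B^2d_{\mathrm V,h}\tau_hC_h^{\mathrm f}\,\log\big(|\mathcal R\times\mathcal P\times\mathcal G\times\mathcal F|/\delta\big)\,\epsilon^{-2}\Big).$$

*The hidden factor is an absolute constant times $\log(8H/\delta)$.*

*(b) With the levels (4.2),*

$$\tilde O\Big(B^2\Big(\sum_{h=1}^H\sqrt{d_{\mathrm V,h}\tau_hC_h^{\mathrm f}}\Big)^2\log(N/\delta)\,\epsilon^{-2}\Big).$$

The proof is in Appendix C.

**Remark 5.4.** Part (a) is the bound stated in Theorem 5.4 of Hu et al. Part (b) is the bound that their proof yields. The two agree when $H$ is treated as a constant. In general, (a) is false for the levels (4.2), as Appendix D shows, so the smaller levels in (a) are needed.

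## 6. Discussion and Conclusion

Confounding enters the proof only through the identity $\mathbb E[Z\mid s,a]=\mathbb E[\nu_Z\mid s,a]$ and the constant $\tau_h$. Adaptive data collection is handled by one supermartingale, and the change of population by one inequality. Appendix D concerns only this algorithm, and leaves open the best dependence on $H$ that any algorithm can achieve.

## A. The Distributional Eluder Dimension

**Definition A.1 (Jin et al., 2021).** A sequence of distributions $\mu_1,\dots,\mu_n$ is *$t$-independent* for a function class $\Phi$ if, for each $k$, some $\phi\in\Phi$ satisfies

$$\sum_{j<k}(\mathbb E_{\mu_j}\phi)^2\le t^2<(\mathbb E_{\mu_k}\phi)^2.$$

The dimension $\dim_{\mathrm{DE}}(\Phi,\Pi,\omega)$ is the greatest length of a sequence in $\Pi$ that is $t$-independent for some $t\ge\omega$.

Let $\Pi_h$ consist of the laws $d_h^{\mathrm t,\pi}$ with $\pi$ optimal for some $\bar{\mathcal M}(R,P)$, where $R\in\mathcal R$ and $P\in\mathcal P$. Let $\Phi_{h,i}$ be the set of errors $\nu_Z$ of kind $i$ at step $h$. Following Hu et al., set

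$$d_{h,i}=\dim_{\mathrm{DE}}(\Phi_{h,i},\Pi_h,1/\sqrt K),\qquad d_{\mathrm V,h}=d_{h,1}+d_{h,2}.$$

## B. Auxiliary Lemmas

We quote two classical facts.

- **Hoeffding's lemma (1963).** If $W$ has mean zero and lies in an interval of length $L$, then $\mathbb Ee^{uW}\le e^{u^2L^2/8}$ for all real $u$.
- **Ville's inequality (1939).** If $(M_k)$ is a nonnegative supermartingale with $M_0=1$, then $\Pr(\exists k:M_k\ge x)\le1/x$ for all $x>0$.

**Lemma B.1 (Counting).** *Let $\omega>0$ and $d=\dim_{\mathrm{DE}}(\Phi,\Pi,\omega)$. Suppose $\mu_k\in\Pi$ and $\phi_k\in\Phi$ satisfy $\sum_{j\le k}(\mathbb E_{\mu_j}\phi_k)^2\le\gamma$ for all $k\le n$. Then*

$$\sum_{k=1}^n|\mathbb E_{\mu_k}\phi_k|\le n\omega+2\sqrt{d\gamma n}.$$

*Proof.* Let $Q(t)$ count the indices $k$ with $|\mathbb E_{\mu_k}\phi_k|>t$. Fix $t\ge\omega$ and place these indices, in increasing order, into initially empty bins $1,2,\dots$. Index $k$ goes to the first bin whose current content $I$ satisfies $\sum_{j\in I}(\mathbb E_{\mu_j}\phi_k)^2\le t^2$. Each bin is a $t$-independent sequence, so it holds at most $d$ indices. If $k$ lands in bin $\ell$, then the $\ell-1$ earlier bins and $k$ itself each contribute more than $t^2$ to $\sum_{j\le k}(\mathbb E_{\mu_j}\phi_k)^2$, so $\ell\le\gamma/t^2$. Hence $Q(t)\le d\gamma/t^2$ for $t\ge\omega$, and

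$$\sum_{k=1}^n|\mathbb E_{\mu_k}\phi_k|=\int_0^\infty Q(t)\,dt\le n\omega+\int_0^\infty\min\{n,\,d\gamma/t^2\}\,dt=n\omega+2\sqrt{d\gamma n}.\qquad\square$$

## C. Missing Proofs

Throughout this section, Assumption 5.1 and (4.1) hold.

**Lemma C.1 (Confidence sets).** *With probability at least $1-\delta$, the following hold after every episode $k$ and for every $(h,i)$.*

1. *The true candidate is kept.*
2. *Every residual $Z$ of a kept candidate satisfies $\sum_{j\le k}\|m_Z\|_j^2\le16\beta_{h,i}$.*

*Proof.* Fix $(h,i)$, a residual $Z$ of that kind, and $f\in\mathcal F_h\cup(-\mathcal F_h)$. Put $W=Z-m_Z$ and $\lambda=1/(8B^2)$.

Condition on the first $j-1$ episodes and on $(s_h^j,a_h^j)$. Then $f^j$ is fixed, and $W^j$ has mean zero and lies in an interval of length $4B$. Hoeffding's lemma gives

$$\mathbb E\,e^{\lambda(f^jW^j-(f^j)^2/2)}\le e^{(2B^2\lambda^2-\lambda/2)(f^j)^2}=e^{-\lambda(f^j)^2/4}\le1-\lambda(f^j)^2/8.$$

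The last step uses $|f|\le B$ and $e^{-y}\le1-y/2$ on $[0,1]$. The first $j-1$ episodes determine $\pi^j$, so averaging the right side over $(s_h^j,a_h^j)$ gives $1-\lambda\|f\|_j^2/8\le e^{-\lambda\|f\|_j^2/8}$. Thus

$$M_k=\exp\Big(\lambda S_k(f,W)+\frac\lambda8\sum_{j\le k}\|f\|_j^2\Big)$$

is a nonnegative supermartingale with $M_0=1$. By Ville's inequality, except with probability $e^{-\lambda\beta_{h,i}}$,

$$S_k(f,\,Z-m_Z)+\frac18\sum_{j\le k}\|f\|_j^2\le\beta_{h,i}\qquad\text{for all }k. \tag{C.1}$$

There are $2H$ pairs $(h,i)$, each with at most $2|\mathcal F_h|n_{h,i}$ pairs $(f,Z)$. By (4.1) and a union bound, (C.1) holds for all of them with probability at least $1-\delta$.

For the true candidate, $m_Z=0$. So (C.1) gives $S_k(f,Z)\le\beta_{h,i}$ for all $f\in\mathcal F_h$, which is claim 1.

For a kept candidate, $S_k(m_Z,Z)\le\beta_{h,i}$ because $m_Z\in\mathcal F_h$. Taking $f=-m_Z$ in (C.1) and using (4.3) gives claim 2:

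$$\frac18\sum_{j\le k}\|m_Z\|_j^2\le\beta_{h,i}+S_k(m_Z,Z)\le2\beta_{h,i}.\qquad\square$$

Write $D_h=d_{\mathrm V,h}\tau_hC_h^{\mathrm f}$ and $\beta_h=\max_i\beta_{h,i}$, and note that $\beta_h\ge16B^2$. Let $U=\{h:|\mathcal R_h||\mathcal P_h|\ge2\}$. At steps outside $U$, every error $\nu_Z$ is zero.

**Theorem C.2 (Regret).** *With probability at least $1-\delta$,*

$$\mathrm{Reg}(K)\le2HB+13\sum_{h\in U}\sqrt{D_h\beta_hK}.$$

With the levels (4.2), this is the OPME-G bound in Theorem H.7 of Hu et al.

*Proof.* Work on the event of Lemma C.1. The first episode costs at most $2HB$. For $k\ge2$, let $V_h^k\in\mathcal G_h$ be the optimal value functions of $\bar{\mathcal M}(R^k,P^k)$, and put

$$\mu_h^k=d_h^{\mathrm t,\pi^k}\in\Pi_h,\qquad \nu^k_{h,1}=R_h^k-R_h^*,\qquad \nu^k_{h,2}=(P_h^k-P_h^*)V_{h+1}^k.$$

Run $\pi^k$ in the true target model. The Bellman equation of the chosen model and the true dynamics give, respectively,

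$$\mathbb E\,V_h^k(s_h)=\mathbb E_{\mu_h^k}[R_h^k+P_h^kV^k_{h+1}],\qquad \mathbb E\,V_{h+1}^k(s_{h+1})=\mathbb E_{\mu_h^k}[P_h^*V^k_{h+1}].$$

Subtract these, sum over $h$, and use $J(\pi^k)=\sum_h\mathbb E_{\mu_h^k}R_h^*$. Since the truth is kept, $V_1^k(s_1)\ge J^*$. Therefore

$$J^*-J(\pi^k)\le V_1^k(s_1)-J(\pi^k)=\sum_{h\in U}\sum_{i=1}^2\mathbb E_{\mu_h^k}\nu^k_{h,i}. \tag{C.2}$$

Each $\nu_{h,i}^k$ equals $\nu_Z$ for a residual $Z$ of a candidate kept after episode $k-1$. Jensen's inequality and Definition 5.2 give

$$\sum_{j=2}^k\big(\mathbb E_{\mu_h^j}\nu_{h,i}^k\big)^2\le\tau_hC_h^{\mathrm f}\sum_{j=1}^k\|m_Z\|_j^2\le\tau_hC_h^{\mathrm f}(16\beta_h+B^2)\le17\tau_hC_h^{\mathrm f}\beta_h.$$

Here Lemma C.1 bounds the terms $j<k$, and $|m_Z|\le B$ bounds the term $j=k$.

Apply Lemma B.1 to episodes $2,\dots,K$ with $\omega=1/\sqrt K$, once for each $i$. Since $\sqrt{d_{h,1}}+\sqrt{d_{h,2}}\le\sqrt{2d_{\mathrm V,h}}$, we get

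$$\sum_{k=2}^K\sum_{i=1}^2\big|\mathbb E_{\mu_h^k}\nu_{h,i}^k\big|\le2\sqrt K+2\sqrt{34D_h\beta_hK}\le13\sqrt{D_h\beta_hK}.$$

Summing (C.2) over $k$ completes the proof. $\square$

**Proof of Theorem 5.3.** By Theorem C.2, $\mathrm{Reg}(K)/K\le\epsilon$ whenever

$$K\ge\frac{4HB}{\epsilon}\qquad\text{and}\qquad K\ge\frac{26^2}{\epsilon^2}\Big(\sum_{h\in U}\sqrt{D_h\beta_h}\Big)^2. \tag{C.3}$$

The first threshold is at most $4B^2\epsilon^{-2}\sum_hD_h$, which is within both claimed bounds. Under (4.2), $\beta_h\le28B^2\log(KHN/\delta)$, and (b) follows.

For (a), put $N_h=|\mathcal R_h||\mathcal P_h||\mathcal G_{h+1}||\mathcal F_h|$, so that $\prod_hN_h\le N$. For $h\in U$ we have $N_h\ge2$, and hence

$$\beta_h\le8B^2\log(4HN_h/\delta)\le8B^2\log N_h\cdot\log_2(8H/\delta).$$

By the Cauchy–Schwarz inequality,

$$\Big(\sum_{h\in U}\sqrt{D_h\beta_h}\Big)^2\le\Big(\sum_{h=1}^HD_h\Big)\Big(\sum_{h\in U}\beta_h\Big)\le8B^2\Big(\sum_{h=1}^HD_h\Big)\log N\cdot\log_2(8H/\delta).$$

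Substituting into (C.3) proves (a). $\square$

## D. The Necessity of Smaller Confidence Levels

This section justifies Remark 5.4. It is not used in the proof of Theorem 5.3.

**The instance.** Let $H\ge2$, $\epsilon\le1/4$ and $\eta=4\epsilon/(H-1)$. Take a single agent type, constant feedback, no noise, states $\{x,y\}$ and actions $\{1,2\}$.

At step 1, action 1 pays $3\epsilon$ and leads to $x$, while action 2 pays $0$ and leads to $y$. Afterwards the state stays fixed and the true rewards are $0$. The classes $\mathcal R_1$ and $\mathcal P_h$ contain only the truth, and $\mathcal F_1=\{0\}$. For $h\ge2$, let $\mathcal R_h=\mathcal F_h=\{0,\eta\mathbf 1_{s=y}\}$. Let $\mathcal G_h$ consist of the optimal value functions, of which there are at most $H$.

Assumption 5.1 holds with $B=\tau_h=C_h^{\mathrm f}=1$. Each step has at most one nonzero error function, so $d_{\mathrm V,h}\le1$. Also $N\le(4H)^H$. For fixed $\delta$, the expression in Theorem 5.3(a) is therefore $\tilde O(H^2/\epsilon^2)$.

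**The behavior of OPME-G.** Suppose the levels satisfy (4.1), with $\beta_{h,1}\ge\beta$ for all $h\ge2$. Since $fZ-f^2/2\le Z^2/2\le\eta^2/2$, every candidate is kept as long as $k\le2\beta/\eta^2$. During this time the optimistic model values action 2 at $4\epsilon$, so the algorithm plays it and loses $3\epsilon$. The initial uniform policy loses $3\epsilon/2$. Hence the output is not $\epsilon$-optimal whenever

$$K\le\frac{\beta(H-1)^2}{8\epsilon^2}.$$

The levels (4.2) allow $\beta=28\log(4^{H-1})\ge32(H-1)$. With them, OPME-G needs more than $4(H-1)^3/\epsilon^2$ episodes. This matches part (b) of Theorem 5.3 and exceeds part (a) by a factor of $H$, up to logarithms.
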